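# Iterated Logarithms in the Augmented Lagrangian Method for the Signorini Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The active sets of the augmented Lagrangian method for the Signorini problem are located as the penalty parameter $c$ tends to infinity. We assume a flat contact boundary, a nondegenerate interior contact set with $C^2$ edge, and an initial shift that is Lipschitz near this set and vanishes suitably at the clamped boundary. The first active set exceeds the contact set by a collar of width $(\log c+O(1))/(\pi c)$. For fixed $k\ge2$ the $k$-th collar has width $(\log^{(k)}c+1+\gamma-\log\pi+o(1))/(\pi c)$, where $\log^{(k)}$ is the $k$-fold logarithm and $\gamma$ is Euler's constant. These formulas do not depend on the loads, the obstacle, the shift or the dimension. A width of order $1/c$ is first reached after $\log^*c+O(1)$ steps. With $c$ rescaled, the same law holds for frictionless contact of a homogeneous isotropic elastic body along a flat face.

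**Keywords** Signorini problem, augmented Lagrangian method, active set, free boundary, boundary layer.

## 1 Introduction

This paper locates the active sets that arise in the regularization of the Signorini problem

$$(Sig)\qquad \begin{cases}\min \frac12\int_\Omega|\nabla u|^2-\int_{\Gamma_N}qu-\int_\Omega fu\\ \text{over } u\in H^1(\Omega)\ \text{ with } u=0\text{ on }\Gamma_D,\quad u\le\psi\text{ on }\Gamma.\end{cases}$$

Ito and Kunisch [IK] replace the constraint by the boundary condition

$$(Reg)\qquad -\partial_n u_c=\lambda_c=\max(0,\bar\lambda+c(u_c-\psi))\quad\text{on }\Gamma.$$

They obtain from one linear problem a shift $\bar\lambda$ that makes $u_c$ feasible, and they solve $(Reg)$ by an active set method. In their experiments the contact set read off from $u_c$ is sensitive to the mesh. We ask which set the regularization really identifies, and how much is gained when $\lambda_c$ is fed back as the next shift.

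This feedback is the augmented Lagrangian method. In finite dimensions, under strict complementarity and the usual regularity conditions, the active set is exact for large $c$ and each step reduces the error by a factor $O(1/c)$ [B]. For $(Sig)$ we show that each step gains only one more logarithm. Under assumptions (A) and (B) of Section 2, the $k$-th active set is the contact set enlarged by a collar whose width is, up to a small error,

$$\delta_1=\frac{\log c}{\pi c},\qquad \delta_{k+1}=\frac{\log(c\delta_k)+1+\gamma}{\pi c}.\tag{1.1}$$

This holds for as long as $c\delta_k$ is large. We deduce sharp maximum norm errors, and we show that for fixed $k\ge3$ and large $c$ the $k$-th iterate is infeasible.

The closest earlier results concern a single step. For the penalty method and $H^2$ solutions, Chouly and Hild [CH] prove the rates $c^{-1}$ for the displacement in $H^1$ and $c^{-1/2}$ for the pressure in $L^2$. Jain [J] proves a $C^{1/2}$ bound for the penalized pressure that is uniform in $c$. Convergence of the multiplier iteration in elasticity is studied by Stadler [St], and the number of inner Newton steps by Papadopoulos and Hintermüller [PH]. We know of no earlier result that locates the active sets at the scale $1/c$.

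Some ingredients are classical. Our boundary layer solves a Robin–Neumann problem akin to the dock problem [FL]. It is built from the Wiener–Hopf factor of $1+|\xi|$, known from the Cauchy process [D]. Matching such a layer to an outer field also produces the logarithm in the edge correction for a plate condenser [H].

Section 2 formulates the problem and constructs the boundary layer. The active sets are located in Section 3, and Section 4 treats linear elasticity.

## 2 Problem formulation and the boundary layer

Let $d\ge2$, let $\Gamma\subset\mathbb R^{d-1}$ be a bounded smooth domain, and let $\Omega=\Gamma\times(0,H)$, with coordinates $(x,y)$. We identify $\Gamma$ with the bottom of $\Omega$. The top is $\Gamma_N$ and the lateral boundary is $\Gamma_D$. For $d=2$ this is the rectangle of [IK].

Let $u^*$ solve $(Sig)$. On $\Gamma$ put $\lambda^*=-\partial_nu^*$, $w=\psi-u^*$ and $\mathcal A^*=\{w=0\}$. We write $t^\pm=\max(0,\pm t)$ and make two assumptions.

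**(A)** The set $\mathcal A^*$ is the closure of a nonempty open set with $C^2$ boundary $\Sigma\Subset\Gamma$, and $\mathcal A^*\Subset\Gamma$. Let $s$ be the signed distance to $\Sigma$, positive outside $\mathcal A^*$. There are $r_0,m>0$ and a Lipschitz function $a\ge m$ such that

$$\lambda^*=a\,(s^-)^{1/2},\quad w=\tfrac23a\,(s^+)^{3/2}\ \text{ on }\{s\le r_0\},\qquad w\ge m\operatorname{dist}(\cdot,\partial\Gamma)\ \text{ on }\{s> r_0\}.$$

**(B)** The shift $\bar\lambda$ is Lipschitz on $\{s\le r_0\}$ and satisfies $|\bar\lambda|\le C\operatorname{dist}(\cdot,\partial\Gamma)^{1/2}$ on $\Gamma$, with bounds independent of $c$.

The powers in (A) are those of Hertzian contact [Jo] and of regular free boundary points [ACS]. Every choice of $\mathcal A^*$ and $a$ occurs: prescribe $\lambda^*$, solve for $u^*$, and put $\psi=u^*+w$.

Assumption (B) admits $\bar\lambda=0$. It also admits the shift $\bar\lambda=(\partial_n\bar u)^-$ of [IK], where $\bar u$ is the solution with $\bar u=\psi$ on $\Gamma$, if $\bar u$ is $C^{1,1/2}$ on $\overline\Omega$ and $C^2$ near $\{s\le r_0\}$.

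Put $\lambda_0=\bar\lambda$, and let $(u_k,\lambda_k)$ solve the regularized problem with shift $\lambda_{k-1}$, so that

$$-\partial_nu_k=\lambda_k=\max(0,\lambda_{k-1}+c(u_k-\psi))\quad\text{on }\Gamma.\tag{2.1}$$

Decreasing $r_0$ if necessary, fix $\Gamma_0$ with $\{s\le r_0\}\subset\Gamma_0\Subset\Gamma$, and put

$$\mathcal A_k=\{x\in\Gamma_0:\lambda_k(x)>0\}.$$

On $\Gamma_0$ this is the active set at the fixed point of the Newton method of [IK].

**Remark 2.1.** The set $\{u_c=\psi\}$ of [IK, Remark 2.1] cannot be used instead. Take the shift of [IK] and smooth data. Then $W=\bar u-u_c$ is harmonic and nonnegative. If $u_c(x)=\psi(x)$, then $W(x)=0$ and $\partial_nW(x)=\partial_n\bar u(x)+\bar\lambda(x)\ge0$. Hopf's lemma gives $W\equiv0$, and then $u^*=\bar u$. So $\{u_c=\psi\}$ is empty for every $c$, unless all of $\Gamma$ is in contact.

Throughout, $\varepsilon=1/c$, and $C$ denotes constants independent of $c$ and $k$. Put

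$$B(\xi)=\max(-\lambda^*,\xi-cw).$$

At each point of $\Gamma$ this function is nondecreasing, and $|B(\xi)|\le|\xi|$. For bounded $e$, the monotone problem

$$\Delta v=0\text{ in }\Omega,\quad v=0\text{ on }\Gamma_D,\quad\partial_nv=0\text{ on }\Gamma_N,\quad\varepsilon\partial_nv=B(e-v)\text{ on }\Gamma\tag{2.2}$$

has a unique solution $v\in H^1(\Omega)$. We set $Te=B(e-v)$. By (2.1) the errors $e_k=\lambda_k-\lambda^*$ satisfy $e_k=Te_{k-1}$, and the corresponding solution of (2.2) is $v_k=c(u^*-u_k)$.

Let $(\mu,\varphi_1)$ be the first Dirichlet eigenpair of $\Gamma$, and put $\varphi=\varphi_1(x)\cosh(\sqrt\mu(H-y))$, normalized so that $\varphi\ge1$ on $\mathcal A^*$. This function is harmonic, and $\partial_n\varphi$ is a positive multiple of $\varphi$ on $\Gamma$.

**Lemma 2.1.** *Let $D=\Omega\cap O$ with $O$ open. Suppose that $v_+\in H^1(D)$ satisfies, in the weak sense,*

$$\Delta v_+\le0,\qquad\partial_nv_+\ge0\text{ on }\Gamma_N\cap O,\qquad\varepsilon\partial_nv_+\ge B(e-v_+)\text{ on }\Gamma\cap O,$$

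*and $v_+\ge v$ on the rest of $\partial D$. Then $v\le v_+$ in $D$. The same holds with all inequalities reversed. In particular,*

$$|v|\le\|e\|_\infty,\qquad v\ge-\|e\|_\infty\varphi.\tag{2.3}$$

*Proof.* Test with $(v-v_+)^+$ and use the monotonicity of $B$. For the last inequality, note that $B(e+\|e\|_\infty\varphi)\ge0$ both on and off $\mathcal A^*$. □

We call such functions super- and subsolutions.

Let $\mathbb H$ be the upper half-plane, with $0\le\arg z\le\pi$ on its closure. For holomorphic $Z$ we write $Z=O_1(g)$ if $|Z|+|zZ'|\le Cg$.

**Lemma 2.2.** *There is a holomorphic function $\Phi$ on $\mathbb H$, of class $C^1$ on $\overline{\mathbb H}$, such that $V=\operatorname{Re}\Phi|_{\mathbb R}$ satisfies*

$$V(0)=0,\qquad V'>0,\qquad\operatorname{Im}\Phi'=V^-\ \text{ on }\mathbb R,$$

*and such that for $|z|\ge1$*

$$\Phi(z)=\tfrac23z^{3/2}+\tfrac1\pi z^{1/2}(\log4z+\gamma-1)+O_1(|z|^{-1/4}).\tag{2.4}$$

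*Proof.* For $-\pi\le\arg p\le0$ let

$$h(p)=\exp\int_0^p\frac{\log t-\pi t/2}{\pi(1+t^2)}\,dt.$$

The singularity of the integrand at $t=-i$ is removable. At infinity the integrand is $-1/(2t)+O(|t|^{-2}\log|t|)$. Hence, throughout the sector,

$$|h(p)|\le C|p|^{-1/4},\qquad h(p)=1+\tfrac p\pi(\log p-1)+O(|p|^{7/4}).$$

Taking imaginary parts along the negative axis gives $\arg h(\sigma e^{-i\pi})=\arctan\sigma$ for $\sigma>0$. Define

$$F(z)=\frac1{2\sqrt{\pi z}}\int_0^\infty e^{-t}t^{-1/2}h(t/z)\,dt.$$

Then $|F|\le C|z|^{-1/4}$. Since $\int_0^\infty e^{-t}t^{1/2}\log t\,dt=\frac{\sqrt\pi}2(2-\gamma-\log4)$, we also have

$$F(z)=\tfrac12z^{-1/2}+\tfrac1{4\pi}z^{-3/2}(1-\gamma-\log4z)+O(|z|^{-9/4}).$$

Integrating the remainder twice from infinity, we obtain $\Phi\in C^1(\overline{\mathbb H})$ with $\Phi''=F$ and (2.4).

On the positive axis $\Phi$ is real and $\Phi''>0$. For $t<0$ the value of $\arg h$ gives

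$$\Phi''(t)=\int_0^\infty e^{\sigma t}(\sigma-i)\,\omega(\sigma)\,d\sigma,\qquad\omega(\sigma)=\frac{\operatorname{Re}h(\sigma e^{-i\pi})}{2\sqrt{\pi\sigma}}>0.$$

Thus $(\operatorname{Im}\Phi'+V)''=0$ for $t<0$. By (2.4), $\operatorname{Im}\Phi'+V$ tends to zero at $-\infty$, so it vanishes on the negative axis. Continuity of $\Phi'$ yields $V(0)=0$. Finally, $V'=-\operatorname{Im}\Phi''>0$ for $t<0$, and $V''>0$ on both half-lines. Hence $V'>0$ everywhere. □

Near $\Sigma$ we use the complex coordinate $z=s(x)+iy$, so that $r=|z|$ is the distance to $\Sigma$. We take $r_0<\min(1,H)$ so small that $s$ is $C^2$ for $|s|\le r_0$.

A Lipschitz function on $\Sigma$ has a Whitney extension [S, Ch. VI]. This extension is Lipschitz, respects upper and lower bounds, and is smooth off $\Sigma$ with second derivatives $O(1/r)$. We make it even in $y$, so that its normal derivative vanishes on $\Gamma\setminus\Sigma$.

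Let $\chi(r)\ge0$ be a cutoff that equals $1$ for $r\le r_0/2$ and is supported in $r<r_0$. Let $K$ be $\chi$ times the extension of $a|_\Sigma$. Then $K\ge m$ for $r\le r_0/2$, and $|K-a|\le C|s|$ on $\{s\le r_0\}$. For holomorphic $Z$ we have $\Delta\operatorname{Re}Z=\Delta s\operatorname{Re}Z'$, and therefore

$$|\Delta(K\operatorname{Re}Z)|\le C(|Z|/r+|Z'|),\qquad\partial_n(K\operatorname{Re}Z)=K\operatorname{Im}Z'\ \text{ on }\Gamma.\tag{2.5}$$

For fixed $c$, all comparison functions below have gradient $O(r^{-1/4})$. They therefore carry no flux on $\Sigma$, and their pointwise inequalities imply the weak ones.

For $\varepsilon\le\delta\le r_0/2$ define

$$Y_\delta(z)=\sqrt\varepsilon\,\Phi(c(z-\delta))-\tfrac23cz^{3/2},\qquad P_\delta(s)=-\sqrt\varepsilon\,V(c(s-\delta)),$$

$$E_\delta(s)=P_\delta^+(s)-\sqrt{s^-},\qquad M_\delta(s)=\sqrt{(\delta-s)^+}-\sqrt{s^-}.$$

The function $P_\delta$ is decreasing and vanishes at $s=\delta$. On the real axis Lemma 2.2 gives

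$$\operatorname{Re}Y_\delta=-P_\delta-\tfrac23c(s^+)^{3/2},\qquad\varepsilon\operatorname{Im}Y_\delta'=E_\delta.\tag{2.6}$$

**Lemma 2.3.** *With $l=c\delta$ we have*

$$Y_\delta=\tfrac1\pi z^{1/2}(\log4cz+\gamma-1-\pi l)+O_1(l^2\varepsilon^{3/4}r^{-1/4}),\tag{2.7}$$

$$|E_\delta-M_\delta|\le C\sqrt\varepsilon\,(1+c|s-\delta|)^{-2/5},\tag{2.8}$$

$$|P_\delta|\ge C^{-1}\sqrt\varepsilon\min(1,c|s-\delta|),\qquad cs^{3/2}\le CP_\delta^-\ \text{ for }s\ge2\delta.\tag{2.9}$$

*If $l$ is large enough, then also*

$$\lambda^*+KE_\delta\ge\sqrt\varepsilon\quad\text{on }\{s\le0\}.\tag{2.10}$$

*Proof.* For $r\ge2\delta$, insert (2.4) and expand in $\delta/z$. The errors are

$$O_1\big(l\delta r^{-1/2}+\delta r^{-1/2}\log(4cr)+\varepsilon^{3/4}r^{-1/4}\big),$$

which is within the bound in (2.7). For $r\le2\delta$, both $Y_\delta$ and the main term of (2.7) are $O_1(l^{3/2}\sqrt\varepsilon)$, which is again within that bound.

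Differentiating (2.4) gives $V^-(-t)=\sqrt t+O(t^{-1/2}\log t)$ as $t\to\infty$, and (2.8) follows. The estimates (2.9) follow from $V(0)=0$, $V'>0$ and $V(t)\sim\frac23t^{3/2}$.

For (2.10), note that $KM_\delta\ge m(\sqrt2-1)\sqrt\delta$ if $-\delta\le s\le0$, and that $\lambda^*\ge m\sqrt\delta$ if $s\le-\delta$. Now use (2.8) and $KM_\delta\ge0$. □

The next function carries the memory of the previous step.

**Lemma 2.4.** *Let $Q(z)=\frac2\pi(\sqrt{1-z}\,\arccos\sqrt z+\sqrt z)$. Then $Q'$ is bounded on $\overline{\mathbb H}$, and $Q$ is real on the positive axis. Moreover, $\operatorname{Re}Q(t)=\sqrt{1-t}+O((t^+)^{3/2})$ for $t\le\frac12$, and*

$$Q(z)=-\tfrac1\pi z^{1/2}(\log4z-2)+O_1(|z|^{-1/4})\quad\text{on }\overline{\mathbb H}.\tag{2.11}$$

*Proof.* The function $\sqrt{1-\zeta^2}\arccos\zeta$ is holomorphic off $(-\infty,-1]$, and it equals $-\sqrt{\zeta^2-1}\operatorname{arcosh}\zeta$ for $\zeta>1$. This gives reality on the positive axis and the behavior at infinity. Next,

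$$Q=\sqrt{1-z}+\tfrac2\pi(\sqrt z-\sqrt{1-z}\arcsin\sqrt z).$$

The second term is imaginary for $z<0$. Near $0$ it is $z^{3/2}$ times an analytic function. □

## 3 Location of the active sets

We say that $Te$ is *active up to $\delta\pm\eta\varepsilon$* if

$$\{s\le\delta-\eta\varepsilon\}\subset\{x\in\Gamma_0:\lambda^*+Te>0\}\subset\{s\le\delta+\eta\varepsilon\}.$$

For $\rho>0$ put $\theta(\rho)=\sqrt\varepsilon\,(c\rho)^{-1/3}$. Let $\mathcal P(\rho,N)$ be the class of bounded functions $e$ with

$$|e-KM_\rho|\le N\theta(\rho)\ \text{ on }\{s\le\rho/2\},\qquad e\le N\theta(\rho)+\tfrac12cw\ \text{ on }\{s>\rho/2\}.$$

We shall repeatedly use the following consequence of (A):

$$cw\ge C^{-1}(c\rho)\sqrt\rho\quad\text{on }\{\rho/2\le s\le r_0\}.\tag{3.1}$$

**Proposition 3.1.** *Let (A) and (B) hold, let $e=\bar\lambda-\lambda^*$, and let $c$ be large. Then $Te$ is active up to $\delta_1\pm C\varepsilon$, and*

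$$\|Te-KM_{\delta_1}\|_\infty\le C\sqrt\varepsilon,\qquad Te\in\mathcal P(\delta_1,1).$$

*The constants depend on $\bar\lambda$ only through the bounds in (B).*

*Proof.* By (2.3) we have $|v|\le C$.

*Step 1: barriers near $\Sigma$.* Let $A$ be large, $r_1=1/A$ and $\delta_\pm=\delta_1\mp A\varepsilon/\pi$. In this step $C$ does not depend on $A$, and $c$ is large in dependence on $A$. Let $b$ be the extension of $\bar\lambda|_\Sigma$. On $D=\{r<r_1\}$ put

$$v_\pm=b+K\operatorname{Re}Y_{\delta_\pm}\pm(A\Psi+\varepsilon^{2/3}),\qquad\Psi=-4\operatorname{Re}z^{3/4}-r^{3/4}.$$

By (2.7),

$$Y_{\delta_\pm}=\tfrac1\pi z^{1/2}(\log4z+\gamma-1\pm A)+O_1(\varepsilon^{2/3}r^{-1/4}).\tag{3.2}$$

Hence (2.5) gives

$$|\Delta(b+K\operatorname{Re}Y_{\delta_\pm})|\le C(1+Ar_1^{3/4})r^{-5/4}\le CA^{1/4}r^{-5/4}.$$

Since $-\Delta\Psi=\frac9{16}r^{-5/4}+O(r^{-1/4})$, we obtain $\pm\Delta v_\pm\le0$ for large $A$.

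At $z=r_1e^{i\alpha}$,

$$\pm v_\pm\ge\tfrac m\pi A^{1/2}\cos\tfrac\alpha2-A^{1/4}(4\cos\tfrac{3\alpha}4+1)-C.$$

As $A\to\infty$ the right side tends to infinity uniformly in $\alpha\in[0,\pi]$, because the bracket is below $-1$ near $\alpha=\pi$. Thus $v_-\le v\le v_+$ on $\{r=r_1\}$.

On $\{-r_1<s\le0\}$ we have $\Psi\ge|s|^{3/4}$ and $\partial_n\Psi\ge0$. By (2.6),

$$e-b-K\operatorname{Re}Y_{\delta_\pm}=KE_{\delta_\pm}+O(|s|).$$

Therefore

$$e-v_+\le KE_{\delta_+}\le\varepsilon\partial_nv_+,\qquad e-v_-\ge KE_{\delta_-}\ge\varepsilon\partial_nv_-.$$

Together with (2.10), these are the required boundary inequalities.

On $\{0<s<r_1\}$ we have $\Psi=-5s^{3/4}$ and $\varepsilon\partial_nv_\pm=KP_{\delta_\pm}^+$. Moreover,

$$e-v_\pm-cw=KP_{\delta_\pm}\mp\varepsilon^{2/3}+\xi_\pm,\qquad|\xi_\pm|\le C(As^{3/4}+cs^{5/2})\le\varepsilon^{2/3}+\tfrac12KP_{\delta_\pm}^-.\tag{3.3}$$

The last inequality is clear for $s\le2\delta_\pm$. For larger $s$ it follows from (2.9), since then

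$$As^{3/4}+cs^{5/2}\le(A\varepsilon^{1/4}+r_1)\,cs^{3/2}.$$

Here $B(\xi)=(\xi-cw)^+$, so (3.3) gives the boundary inequalities on this side as well.

We now fix $A$. Lemma 2.1 yields $v_-\le v\le v_+$ in $D$. Hence, on $\{|s|<r_1\}$,

$$KE_{\delta_+}-C\big((s^-)^{3/4}+\varepsilon^{2/3}\big)\le Te\le KE_{\delta_-}+C\big((s^-)^{3/4}+\varepsilon^{2/3}\big).\tag{3.4}$$

By (3.4), (2.9) and (2.10), we have $\lambda^*+Te>0$ for $-\varepsilon^{3/4}\le s\le\delta_+-\varepsilon$. By (3.3) and (2.9), we have $Te=0$ for $\delta_-+\varepsilon\le s<r_1$.

*Step 2: the interior of the contact set.* Let $s(x_0)\le-\varepsilon^{3/4}$ and $\ell=\min(|s(x_0)|,r_1/2)$. Let $D$ now be the half-ball of radius $\ell/2$ about $x_0$. Then

$$|v-e(x_0)|\le C\sqrt\ell\log c\quad\text{in }D.$$

This follows from Step 1 and (3.2) if $|s(x_0)|\le r_1/2$, and from $|v|\le C$ otherwise. On the flat part of $\partial D$,

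$$|e-e(x_0)|\le C\ell^{-1/4}|x-x_0|^{3/4},\qquad\lambda^*\ge C^{-1}\varepsilon^{3/8}.$$

Let $\Pi$ be the Poisson extension of $|x|^{3/4}$ to the half-space. It is comparable to $|(x,y)|^{3/4}$ and satisfies $|\partial_y\Pi|\le C_1y^{-1/4}$. With $\beta=C_2\ell^{-1/4}\log c$, consider

$$e(x_0)\pm\beta\big(\Pi(x-x_0,y+\varepsilon)+C_1\varepsilon^{3/4}\big).$$

For large $C_2$ these functions enclose $v$ on the curved part of $\partial D$. On the flat part, $\varepsilon$ times their normal derivative is at most $\beta C_1\varepsilon^{3/4}\le C\varepsilon^{9/16}\log c$ in modulus, and this is less than $\lambda^*$. They are therefore super- and subsolutions. Evaluating at $x_0$ gives

$$|Te(x_0)|\le|e(x_0)-v(x_0)|\le C\varepsilon^{9/16}\log c<\lambda^*(x_0).\tag{3.5}$$

*Step 3: conclusion.* On $\{s\ge r_1\}$ write $t=\operatorname{dist}(x,\partial\Gamma)$. By (A), (B) and (2.3),

$$0\le Te\le(C\sqrt t+Ct-ct/C)^+.$$

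The right side is $O(\varepsilon)$ and vanishes on $\Gamma_0$. Thus $Te$ is active up to $\delta_1\pm C\varepsilon$.

For $s\le-\varepsilon^{3/4}$ we have $0\le M_{\delta_1}\le\varepsilon^{5/8}\log c$. The difference $|M_{\delta_\pm}-M_{\delta_1}|$ is at most $C\sqrt\varepsilon$ everywhere, and at most $C\varepsilon/\sqrt{\delta_1}$ for $s\le\delta_1/2$. With (2.8), (3.4) and (3.5), this gives the maximum norm bound, and also

$$|Te-KM_{\delta_1}|\le C\sqrt\varepsilon\,(c\delta_1)^{-2/5}\le\theta(\delta_1)\quad\text{on }\{s\le\delta_1/2\}.$$

On $\{\delta_1/2<s<r_1\}$ we have $Te\le C\sqrt{\delta_1}\le\frac12cw$ by (3.1). Hence $Te\in\mathcal P(\delta_1,1)$. □

**Proposition 3.2.** *Let (A) hold. For every $N$ there are $C$ and $L_*$ with the following property. Suppose that $e\in\mathcal P(\rho,N)$ and that $L=c\rho$ satisfies $L_*\le L\le\log c$. Put*

$$\delta=\frac{\log L+1+\gamma}{\pi c}.$$

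*Then $Te$ is active up to $\delta\pm CL^{-1/3}\varepsilon$, and*

$$\|Te-KM_\delta\|_\infty\le C\sqrt\varepsilon,\qquad Te\in\mathcal P(\delta,1),\qquad\|v\|_{L^1(\Omega)}+\|v\|_{L^1(\Gamma)}\le C\theta(\rho).$$

*Proof.* Write $\theta=\theta(\rho)$ and $l=c\delta$. For large $L_*$ we have

$$\rho^{3/4}\le\theta,\qquad\rho\le1/L,\qquad\delta\le\rho/8,\qquad l^2\le L^{2/3}.$$

Define

$$Z(z)=Y_\delta(z)+\sqrt\rho\,Q(z/\rho),\qquad\tilde v=K\operatorname{Re}Z.$$

Since $\pi l=\log(c\rho)+1+\gamma$, the main terms of (2.7) and (2.11) cancel. This cancellation is the source of the recursion (1.1). It gives $Z=O_1(\rho^{3/4}r^{-1/4})$, and by (2.5)

$$|\tilde v|\le C\rho^{3/4}r^{-1/4},\qquad|\Delta\tilde v|\le C\theta r^{-5/4}.\tag{3.6}$$

We examine the boundary condition in three zones, using (2.6) and Lemma 2.4.

(i) On $\{s\le0\}$ the terms $\sqrt{\rho-s}$ in $e$ and $\tilde v$ cancel, and $\varepsilon/\sqrt\rho\le\theta$. Hence

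$$e-\tilde v=KE_\delta+O(\theta),\qquad\varepsilon\partial_n\tilde v=KE_\delta+O(\theta).$$

By (2.10), both quantities exceed $-\lambda^*+\frac12\sqrt\varepsilon$.

(ii) On $\{0<s\le\rho/2\}$ we have $\varepsilon\partial_n\tilde v=KP_\delta^+$ and

$$e-\tilde v-cw=KP_\delta+O(\theta+s^{3/2}/\rho+cs^{5/2})=KP_\delta+O(\theta+cs^{3/2}/L).$$

By (2.9), $cs^{3/2}\le C(l^{3/2}\sqrt\varepsilon+P_\delta^-)$. Therefore

$$|e-\tilde v-cw-KP_\delta|\le C\theta+\tfrac12KP_\delta^-.$$

(iii) On $\{s>\rho/2\}$ we have $\partial_n\tilde v=0$. By (3.6) and (3.1), $|\tilde v|\le\frac14cw$. Hence

$$e-\tilde v-cw\le N\theta-\tfrac14cw.$$

Now let $\Psi_0=C_1-C_2|x|^2-2\chi(r)r^{3/4}$. Choose first $C_2$ and then $C_1$ large. Then $\Psi_0\ge1$ and $\partial_n\Psi_0=0$ on $\Gamma\cup\Gamma_N$. Moreover $-\Delta\Psi_0\ge0$ in $\Omega$, and $-\Delta\Psi_0\ge r^{-5/4}$ for $r<r_0$.

By (3.6) and (i)–(iii), the functions $\tilde v\pm C_3\theta\Psi_0$ are super- and subsolutions in $\Omega$ for large $C_3$. Lemma 2.1 gives

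$$|v-\tilde v|\le C\theta.$$

Together with (3.6), this proves the $L^1$ bounds.

It also shows that the estimates for $e-\tilde v$ in (i)–(iii) hold for $e-v$, with larger multiples of $\theta$. Applying $B$, we find

$$\|Te-KE_\delta\|_\infty\le C\theta.\tag{3.7}$$

In zone (i) we have $\lambda^*+Te>0$. In zone (ii), $Te$ is positive where $KP_\delta>C\theta$ and vanishes where $\frac12KP_\delta^-\ge C\theta$. In zone (iii), $Te$ vanishes on $\Gamma_0$. By (2.9), $Te$ is thus active up to $\delta\pm CL^{-1/3}\varepsilon$.

The maximum norm bound follows from (3.7) and (2.8). On $\{s\le\delta/2\}$ the same estimates give

$$|Te-KM_\delta|\le C\sqrt\varepsilon\,(L^{-1/3}+l^{-2/5})\le\sqrt\varepsilon\,l^{-1/3}=\theta(\delta)$$

for large $L_*$. On $\{s>\delta/2\}$, (3.7) and (3.1) give

$$Te\le C\theta+KP_\delta^+\le\theta(\delta)+\tfrac12cw.$$

Hence $Te\in\mathcal P(\delta,1)$. □

**Theorem 3.1.** *Let (A) and (B) hold, and define $\delta_k$ by (1.1). There are constants $C,L_*,c_0$ with the following property. Let $c\ge c_0$, and let $k_*$ be the first index with $c\delta_{k_*}<L_*$. Then for $1\le k\le k_*$*

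$$\{s\le\delta_k-\eta_k/c\}\subset\mathcal A_k\subset\{s\le\delta_k+\eta_k/c\},\qquad\|\lambda_k-\lambda^*-KM_{\delta_k}\|_\infty\le Cc^{-1/2},$$

*where $\eta_1=C$ and $\eta_k=C(c\delta_{k-1})^{-1/3}$ for $k\ge2$.*

*Proof.* Proposition 3.1 gives the case $k=1$ and shows that $e_1\in\mathcal P(\delta_1,1)$. Up to $k_*$ the numbers $c\delta_k$ decrease from $(\log c)/\pi$. So Proposition 3.2 with $N=1$ applies inductively. □

Let $\log^*c$ be the least $k$ with $\log^{(k)}c\le1$.

**Corollary 3.1.** *Let (A) and (B) hold, and let $c\to\infty$.*

*(i) For fixed $k\ge2$, the set $\mathcal A_k$ lies between two sets of the form*

$$\Big\{s\le\frac{\log^{(k)}c+1+\gamma-\log\pi+o(1)}{\pi c}\Big\}.$$

*(ii) For every sufficiently large fixed $R$, the first $k$ with $\mathcal A_k\subset\{s\le R/c\}$ equals $\log^*c+O(1)$.*

*Proof.* The numbers $D_k=\pi c\delta_k$ satisfy

$$D_1=\log c,\qquad D_{k+1}=\log D_k+1+\gamma-\log\pi.$$

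This gives (i). We may assume $L_*\ge1$. Since $0<1+\gamma-\log\pi<\frac12$, induction yields

$$\log^{(k)}c\le D_k\le\log^{(k)}c+1\quad\text{for }k\le k_*.$$

If $R\ge L_*+C$, the inclusion in (ii) holds for $k=k_*$. It fails for all earlier $k$ with $c\delta_k>R+C$. Both $k_*$ and the last such $k$ are $\log^*c+O(1)$. □

**Corollary 3.2.** *Let (A) and (B) hold, put $a_*=\max_\Sigma a$, and fix $k$. As $c\to\infty$,*

$$\|\lambda_k-\lambda^*\|_\infty\sim a_*\Big(\frac{\log^{(k)}c}{\pi c}\Big)^{1/2}\quad(k\ge1),\qquad\|u_k-u^*\|_\infty\sim\frac{a_*}{c}\Big(\frac{\log^{(k-1)}c}{\pi c}\Big)^{1/2}\quad(k\ge2).$$

*If $k\ge3$ and $c$ is large, then $u_k$ violates the constraint $u\le\psi$.*

*Proof.* We have $0\le M_\delta\le\sqrt\delta=M_\delta(0)$ and $|s|M_\delta\le C\delta$. Hence $\max KM_\delta=a_*\sqrt\delta+O(\delta)$, and the first formula follows from Theorem 3.1.

By (2.3), $\|v_k\|_\infty\le\|e_{k-1}\|_\infty$. Since $\Sigma\subset\mathcal A_k$, on $\Sigma$ we have

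$$v_k=e_{k-1}-e_k=a\big(\sqrt{\delta_{k-1}}-\sqrt{\delta_k}\big)+O(\sqrt\varepsilon).$$

As $\delta_k/\delta_{k-1}\to0$, this proves the second formula.

Suppose that $k\ge3$ and $u_k\le\psi$. Then $\lambda_k\le\lambda_{k-1}$ on $\Gamma$ by (2.1). On $\{0\le s\le\delta_{k-1}/2\}$ the difference is at least $\sqrt{\delta_{k-1}}/C$. Therefore

$$\int_\Gamma(e_{k-1}-e_k)\varphi\ge C^{-1}(c\delta_{k-1})^{3/2}\varepsilon^{3/2}.$$

But for $j=k-1$ and $j=k$, Green's formula and Proposition 3.2 give

$$\int_\Gamma e_j\varphi=\varepsilon\int_\Gamma v_j\,\partial_n\varphi=O(\varepsilon^{3/2}).$$

This is a contradiction, since $c\delta_{k-1}\to\infty$. □

**Remark 3.1.** The width $\delta_2$ is known in advance. Removing from $\mathcal A_2$ all points within distance $\delta_2$ of its complement therefore recovers $\Sigma$ with error $O(c^{-1}(\log c)^{-1/3})$. No fixed number of uncorrected steps reaches even $O(c^{-1})$.

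## 4 Extension to linear elasticity

Consider a homogeneous isotropic elastic body in dimension $3$, or in plane strain, with Young's modulus $\mathsf E$ and Poisson ratio $\nu\in(-1,\frac12)$. Put

$$\kappa=2(1-\nu^2)/\mathsf E.$$

The body occupies a bounded Lipschitz domain and is clamped on a boundary part of positive measure. The potential contact zone $\Gamma_C$ is a smooth domain. Its closure lies in the interior of a flat face, away from the clamped part.

Contact is frictionless. In (2.1), $u_k$ now denotes the outward normal displacement, and $-\partial_nu_k$ is replaced by the contact pressure. We assume (A) on $\Gamma_C$, with

$$w=\tfrac23\kappa a\,(s^+)^{3/2}\ \text{ on }\{s\le r_0\},\qquad w\ge m\ \text{ elsewhere}.$$

The shift $\bar\lambda$ is assumed to be Lipschitz on $\overline{\Gamma}_C$ and independent of $c$.

**Theorem 4.1.** *Under these assumptions, Theorem 3.1 and Corollary 3.1 hold with $\Gamma_0=\Gamma_C$ and with $c$ replaced by $\kappa c$. In particular, for fixed $k\ge2$ the collar has width*

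$$\frac{\mathsf E}{2\pi(1-\nu^2)\,c}\Big(\log^{(k)}c+1+\gamma-\log\pi+o(1)\Big).$$

*Proof.* Dividing the displacements by $\kappa$ reduces the claim to the case $\kappa=1$. Let $G$ map a pressure on $\Gamma_C$ to the inward normal displacement that it causes. Then

$$e_k=B(e_{k-1}-cGe_k).$$

Choose a smooth domain $\Gamma\Supset\Gamma_C$ and an auxiliary cylinder $\Omega$ over it. On $\Gamma\setminus\Gamma_C$ put $w=+\infty$, so that $B=0$, and extend all other functions by zero. Propositions 3.1 and 3.2 remain valid, since outside $\{s\le r_0\}$ they use only lower bounds for $w$. If $G_0$ is the Neumann-to-Dirichlet map of $\Omega$, then $Te$ is the unique solution $p$ of $p=B(e-cG_0p)$.

By the formulas of Flamant and Boussinesq [Jo], the half-space kernel of $G$ is $-\frac1\pi\log|x-x'|$ for $d=2$ and $\frac1{2\pi}|x-x'|^{-1}$ for $d=3$. The half-space kernel of $G_0$ is the same. Subtract from each Green's function the half-space field, multiplied by a cutoff equal to one near $\overline\Gamma_C$. The remainder solves a problem whose data vanish near $\overline\Gamma_C$ and depend smoothly on $x'$. By regularity at a flat boundary, $S=G-G_0$ has a smooth kernel on $\overline\Gamma_C\times\overline\Gamma_C$.

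Let $p=B(e-cGp)$. Let $\hat p=Te$, and let $\hat v$ be the corresponding solution of (2.2). We claim that

$$p=T(e-cSp),\qquad\|cSp\|_{C^1}\le C\|\hat v\|_{L^1(\Omega)}.\tag{4.1}$$

The identity follows from $G=G_0+S$. For the estimate, extend a smooth function $\phi$ on $\overline\Gamma_C$ to $\Omega$, so that it is independent of $y$ near $\Gamma$ and vanishes near $\Gamma_D\cup\Gamma_N$. Green's formula gives

$$c(\hat p,\phi)=-\int_\Omega\hat v\,\Delta\phi.$$

Applying this to the kernel of $S$ and its derivatives, we obtain $\|cS\hat p\|_{C^1}\le C\|\hat v\|_{L^1(\Omega)}$.

Write $\|g\|_G^2=(Gg,g)$. Testing the elastic problem with an extension of $\phi n$ shows that

$$|(g,\phi)|\le C\|g\|_G\|\phi\|_{C^1}.$$

Since $\hat p=B(e-cG\hat p+cS\hat p)$, the monotonicity of $B$ yields

$$\|p-\hat p\|_G^2\le|(p-\hat p,S\hat p)|\le C\|p-\hat p\|_G\|S\hat p\|_{C^1}.$$

Hence $\|S(p-\hat p)\|_{C^1}\le C\|p-\hat p\|_G\le C\|S\hat p\|_{C^1}$, and (4.1) is proved.

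For the first step, (2.3) and (4.1) show that the modified shift $\bar\lambda-cSe_1$ satisfies (B) uniformly in $c$. So Proposition 3.1 applies to $e_1=T(e_0-cSe_1)$.

Now let $e_{k-1}\in\mathcal P(\delta_{k-1},1)$. Proposition 3.2 with $N=1$ and (4.1) give $\|cSe_k\|_\infty\le C\theta(\delta_{k-1})$. Thus $e_{k-1}-cSe_k\in\mathcal P(\delta_{k-1},N)$ for a fixed $N$. Proposition 3.2 with this $N$ gives the assertions for $e_k$, including $e_k\in\mathcal P(\delta_k,1)$. This closes the induction. □

**Remark 4.1.** All results are asymptotic statements about the undiscretized problem. We have not estimated $c_0$ or $L_*$, and no computations are reported. Degenerate free boundary points, curved contact faces and the steps $k>k_*$ are not covered.
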